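# Optimal power–accuracy trade-offs in noisy decentralized optimization: The role of effective resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a network minimize the average of their nonsmooth convex losses over links that have a finite data rate and add noise of which only the variance is known. Saha, Rini, Rao and Goldsmith obtained a suboptimality gap $\tilde O(K^{-(1+\tau)/4})$ after $K$ rounds at transmit power $K^\tau$, $0\le\tau<1$, and asked whether this trade-off is Pareto optimal. We show that it is not, and we determine the optimal one. Once the horizon and the dimension exceed a polynomial in the number of nodes, the minimax gap on every connected graph is $\min\{1,\,K^{-1/2}+\varrho/(K\cdot\mathrm{SNR})\}$ up to logarithmic factors. Here $\varrho$ is the largest effective resistance between two nodes. For every fixed graph and dimension, the optimal exponent is $\min\{1/2,1+\tau\}$, so the noiseless rate $O(K^{-1/2})$ is attained with vanishing power. Our algorithm signals with one bit per dimension, never saturates, and tolerates arbitrary dependence of the noise across links and time. The lower bound holds for all algorithms.

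**Index Terms.** Decentralized optimization; Finite-variance channel noise; Effective resistance; Minimax rates.

## I. Introduction

Devices that train a common model over radio links pay for every exchange out of a limited battery, and they seldom know the distribution of the interference they will meet. It is therefore natural to ask how much accuracy a given transmit energy can guarantee when only the noise variance is known.

Saha et al. [1] formalized this setting and proposed the DLMD-DiffEx algorithm. With $n$ nodes, spectral gap $1-\lambda$ and average power of order $K^\tau$, their Theorem 1 bounds the expected gap by

$$O\!\left(\frac{\log(K\sqrt n)}{\sqrt{1-\lambda}}\,K^{-(1+\tau)/4}\right),\qquad 0\le\tau<1,\tag{1}$$

provided that no quantizer saturates. Constant power gives the exponent $1/4$, and the noiseless exponent $1/2$ is approached only as the power becomes linear in $K$. Section VIII of [1] leaves the optimality of this trade-off open. We answer that question and identify the graph parameter that governs the answer.

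### A. Relevant prior work

Over perfect links, distributed dual averaging has rate $\tilde O(K^{-1/2})$ [2]. Primal–dual methods with local steps reach accuracy $\epsilon$ with only $O(1/\epsilon)$ exchanges [3], [4]. Optimal bounds have recently been obtained for related problems over noiseless links with limited bandwidth or compression [5], [6].

Over noisy links, the usual remedy is a decaying consensus weight [7], [1]; see the survey [8]. Yu et al. [9] recover the rate $K^{-1/2}$ when the noise decays over time. For persistent noise and smooth nonconvex losses, Liu, Yau and Wai [10] obtain a $K^{-1/3}$ stationarity rate. Jha, Mayekar and Tyagi [11] treat a single Gaussian link on which each subgradient is encoded separately. In that model, the optimal error at low SNR scales as $(K\cdot\mathrm{SNR})^{-1/2}$. Protocol simulation by coding [12] relies on independent channel errors, which a variance bound does not provide. Effective resistance is known to govern linear estimation from noisy relative measurements [13].

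Our construction borrows local steps from [4], randomized dual updates from [14], the treatment of a random comparator from [15], and optimistic updates from [16]. Its communication layers use authentication tags [17], Steiner tree packing [18], [19], and the principle of spending in proportion to a jammer [20].

### B. Our contributions

1. We give an algorithm whose communication error is *linear* in $\varrho/(K\cdot\mathrm{SNR})$, under a weaker noise assumption than that of [1] (Theorem 1).
2. We prove a matching lower bound for all algorithms on every graph, using noise that satisfies the assumptions of [1] (Theorem 2).
3. We deduce the Pareto frontier between power and convergence rate (Corollary 1).

### C. Notation

Norms are Euclidean, $\mathbb B$ is the unit ball, and $\Pi$ denotes projection. Subscripts index nodes and parentheses index time. We put $\Lambda=\lceil\log_2(ndK)\rceil$. From Sec. II on, $C$ and $O(\cdot)$ involve only absolute constants, which may change from line to line.

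### D. Organization of the paper

Sec. II gives the model, Sec. III the graph-theoretic tools, and Sec. IV the algorithm. The results are stated in Sec. V and their proofs are outlined in Sec. VI. Secs. VII and VIII discuss limitations and conclude. The appendices contain the full proofs.

## II. System model

### A. Decentralized optimization setting

Let $G=([n],E)$ be a connected simple graph with $n\ge2$. Node $i$ has a convex loss $f_i$ on $\mathbb R^d$. The goal is to minimize $f=\frac1n\sum_if_i$ over a closed convex set $\mathcal X$ with $0\in\mathcal X\subseteq R\,\mathbb B$. We write $x^*$ for a minimizer.

*Remark 1.* In [1], the size of the problem is measured by $\psi(x^*)\le R^2$, where $\psi\ge0$ is 1-strongly convex and $\psi(0)=0$. This implies $\|x^*\|\le\sqrt2R$. Intersecting the feasible set with a ball therefore reduces that setting to ours.

### B. Communication setting

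There are $K\ge2$ synchronous rounds. In round $k$, each node $j$ may query its subgradient oracle once. It then sends a signal $s_{ij}(k)\in\mathbb R^d$ to each neighbor $i$, who receives $s_{ij}(k)+n_{ij}(k)$. Signals lie in a constellation $\mathcal S_k$. For a data rate $\mathsf R\ge1$ and a power $P$, we require

$$|\mathcal S_k|\le2^{\mathsf Rd},\qquad \frac1K\sum_{k=1}^K\|s_{ij}(k)\|^2\le P\tag{2}$$

on every directed link and for every realization. The power bound in [1] also holds for every realization. With noise variance $\sigma^2$ per coordinate, put

$$\mathrm{SNR}=\frac{P}{d\sigma^2},\qquad B=K\cdot\mathrm{SNR}.$$

### C. Performance evaluation

Each node outputs a point $\hat x_i\in\mathcal X$, and the expected suboptimality gap is

$$\mathsf e(K)=\max_i\mathbb Ef(\hat x_i)-f(x^*).$$

The minimax gap $\mathsf e^\star(K)$ is the smallest value that an algorithm obeying (2) can guarantee for all instances and noise laws admitted in Sec. V-A. The algorithm knows $G$, $\mathcal X$, $K$ and the numerical parameters.

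## III. Preliminaries

### A. Effective resistance

For nodes $a\ne a'$, let the potential $\phi$ solve

$$\sum_{j\sim i}(\phi_i-\phi_j)=\mathbb 1\{i=a\}-\mathbb 1\{i=a'\},\qquad\phi_{a'}=0.\tag{3}$$

The current on an edge $e=\{i,j\}$ is $\theta_e=|\phi_i-\phi_j|$. The effective resistance between $a$ and $a'$ is $\phi_a=\sum_e\theta_e^2$. We write $\varrho$ for its maximum over all pairs, which satisfies $2/n\le\varrho<n$ [21, Ch. 2].

**Lemma 1.** *For edge capacities $c_e>0$, the minimum capacity $\kappa$ of a cut separating $a$ from $a'$ satisfies $1/\kappa\le\sum_e\theta_e^2/c_e$.*

*Proof.* Summing (3) over one side of a minimum cut gives $\sum_{e\in\text{cut}}\theta_e\ge1$. Apply Cauchy–Schwarz. ∎

### B. Random Steiner trees

The following packing fact is standard; compare [19].

**Lemma 2.** *Let $c_e\ge0$. Suppose that every cut separating two nodes of a set $\mathcal U$ has capacity at least $\kappa>0$. Then some random tree containing $\mathcal U$ uses each edge $e$ with probability at most $2c_e/\kappa$.*

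*Proof.* For any nonnegative edge costs, some tree containing $\mathcal U$ costs at most twice the optimum of the undirected cut relaxation [18]. The vector $c/\kappa$ is feasible for that relaxation. If $2c/\kappa$ dominated no convex combination of such trees, a separating hyperplane would give nonnegative costs that contradict this. ∎

### C. Implementation challenges

A variance bound allows three kinds of trouble. First, repetitions of a packet can all fail together, so a fixed code cannot make a link exponentially reliable. Second, one randomly chosen link can have $|E|$ times the nominal noise, so the network cannot afford to wait for its worst node. Third, if the schedule reacts predictably to past noise, future noise can concentrate on the slots in use.

We address these by raising the amplitude only when needed, by calling poorly connected nodes less often, and by randomizing routes and slots.

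## IV. The Energy-Metered Primal–Dual (EMPD) algorithm

We rescale so that $R=1$ and the subgradient bound of Assumption 1 is $\Omega=1$. By using less power if necessary, we also assume $B\le K\Lambda^4$. Node 1 acts as coordinator. All slots, packet lengths and amplitudes are fixed in advance.

Each edge has a *capacity* $c_e$, a power of two that controls how often the edge is used. It starts at $c_{\max}\in[2n,4n)$ and is halved after each failure. The edge is *closed* when its capacity reaches $c_{\min}\in(\frac1{2n^2K},\frac1{n^2K}]$. Let $m=\log_2(c_{\max}/c_{\min})=O(\Lambda)$.

Each end of each edge divides its energy $KP$ into $2m+3$ *accounts*, each with balance $b=KP/(2m+3)$. One account pays for a key. The main run has one control account, and one data account for each capacity value above $c_{\min}$. The final delivery has a second set of these $m+1$ accounts. A node skips any transmission for which the relevant account cannot pay.

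### A. Link layer

A bit $\beta\in\{0,1\}$ is sent at amplitude $\alpha$ by putting $\alpha\beta$ in one coordinate. A received value $r$ is read as $\lfloor r/\alpha+1/2\rfloor\bmod2$. Each round has one prescribed amplitude, so its constellation is $\{0,\alpha\}^d$. Hence (2) always holds, with $\mathsf R=1$.

At the start, one end of each edge draws a uniform key $\chi\in\mathbb F_{2^q}$ and sends it uncoded at amplitude $\sqrt{b/q}$. Here $q$ is a sufficiently large constant multiple of $\Lambda$.

A message $(\mu_1,\dots,\mu_\nu)\in\mathbb F_{2^q}^\nu$ is extended by the tag $\chi^{\nu+1}+\sum_l\mu_l\chi^l$. It is then encoded by a binary linear code of rate $1/3$ and length $\ell$ whose syndrome decoder corrects up to $\ell/16$ errors. Such a code exists by the Gilbert–Varshamov bound. The receiver *accepts* a packet if the decoded tag matches the decoded message.

A *handshake* occupies one slot and has rungs $j=0,\dots,J$ with amplitudes $\alpha_j=2^j\sigma$. Here $J=O(\Lambda)$ is the least nonnegative integer with $\alpha_J^2\ge KP$. At rung $j$, the sender transmits the packet unless it has already accepted an echo. If the receiver accepts at this rung, it echoes the packet at the same amplitude. Each transmission is charged $\ell\alpha_j^2$.

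### B. Routing layer

Let $\kappa_i$ be the current minimum cut capacity between node $i$ and node 1, with $\kappa_1=\infty$. In a *transfer* with threshold $\xi\in[1/K,1]$, a node is *served* as long as $\kappa_i\ge\xi$. A transfer is either a *download* of a vector from the coordinator or an *upload* of sums over the served nodes.

Split the coordinates into $H=m|E|$ blocks of size at most $\lceil d/H\rceil$, some possibly empty. A transfer has $2H$ steps, each of which handles the first unfinished block as follows.

1. The coordinator draws a tree that contains the served nodes, avoids closed edges, and uses each edge $e$ with probability at most $4c_e/\xi$. Lemma 2 permits this, because the closed edges have total capacity at most $\xi/2$. It also draws a uniform offset $o\in\{0,\dots,n-1\}$. It announces $\xi$, the tree and $o$ along a fixed spanning tree.
2. There follow $2n$ data slots. The edges of the drawn tree perform one handshake each, in slots $o+1,o+2,\dots$. They proceed outward in a download, and inward with partial sums in an upload. Edge $e$ pays from the account for its current capacity. A node that lacks an input sends a dummy message.
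3. An edge *fails* if its receiver accepted nothing. Every node sends a report of failures, possibly empty, up the fixed tree. The coordinator announces the list, and the listed capacities are halved. The block is finished if the list is empty.

There are at most $H$ halvings, so every block finishes. Any remaining steps carry no data. Announcements and reports are handshakes paid from the control accounts. A node that misses one stays silent for the rest of the main run, or of the final delivery if that is under way.

The quantizer $\mathsf Q$ rounds each coordinate toward zero to a multiple of $1/(K\sqrt d)$. It moves a vector by at most $1/K$ and does not increase its norm. All numbers transferred below lie on this grid and have magnitude at most $2nK$. Thus data packets have $\ell=O(\Lambda(1+d/H))$, and control packets have $\ell=O(n\Lambda)$.

A handshake takes $O(n\Lambda^2)$ rounds. Two transfers together with the key exchange therefore take at most $N=O(n^4\Lambda^3)$ rounds.

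### C. Optimization layer

If $K<4N$, all nodes output $0$. Otherwise, let $T$ be the largest power of two not exceeding $\min\{\Lambda\sqrt K,K/(4N)\}$, and put

$$M=\lfloor K/(2T)\rfloor,\qquad\eta=1/(\Lambda M),\qquad\mathcal P=\{1,\tfrac12,\tfrac14,\dots,\tfrac1T\}.$$

**Algorithm 1 (EMPD).** Set $x_i(1)=y_i(1)=v(1)=0$. For stages $t=1,\dots,T$:

1. **Sampling step.** Let $p_i(t)$ be the largest element of $\mathcal P$ not exceeding $\kappa_i$, or $1/T$ if there is none. Put $A(t)=\frac1n\sum_i1/p_i(t)$. The coordinator draws $\xi(t)\in\mathcal P$ with $\Pr(\xi(t)\le p)=p$ for all $p\in\mathcal P$. Both transfers of the stage use this threshold.

2. **Download step.** With $\bar y(t)=\frac1n\sum_iy_i(t)$, the coordinator computes
$$w(t)=\Pi_{\mathcal X}\Big(v(t)-\frac{\bar y(t)}{2A(t)}\Big)$$
and sends $\mathsf Q(w(t))$ by a download.

3. **Subgradient step.** Each node $i$ that is still served sets $x^1=x_i(t)$. For $k=1,\dots,M$, it obtains a stochastic subgradient $\tilde g^k$ at $x^k$ and computes
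$$y^k=\Pi_{\mathbb B}\big(y_i(t)+\mathsf Q(w(t))-x^k\big),\qquad x^{k+1}=\Pi_{\mathcal X}\big(x^k-\eta(\tilde g^k-y^k)\big).$$
Its *candidates* are $x_i^+(t)=x^{M+1}$ and $y_i^+(t)=\mathsf Q(\frac1M\sum_ky^k)$. Put $\delta_i(t)=y_i^+(t)-y_i(t)$.

4. **Upload step.** The sums of $\delta_i(t)$ and of $\delta_i(t)/p_i(t)$ are uploaded. When a block finishes, the nodes then served overwrite that block of $y_i$ with their candidate. Nodes served to the end also replace $x_i$ by $x_i^+(t)$. Everything else is unchanged. This defines $x_i(t+1)$ and $y_i(t+1)$.

5. **Projection step.** From the two sums, the coordinator obtains $\bar y(t+1)$ and
$$h(t)=\bar y(t)+\frac1n\sum_i\frac{y_i(t+1)-y_i(t)}{p_i(t)},\qquad v(t+1)=\Pi_{\mathcal X}\Big(v(t)-\frac{h(t)}{2A(t)}\Big).$$

**Final delivery.** A stage is *completed* if the coordinator received all its reports. Let $S$ be the largest power of two not exceeding the number of completed stages. The coordinator selects $\hat w(S)=\frac1S\sum_{t\le S}w(t)$, or $0$ if no stage was completed. All nodes then resume with reset capacities and fresh accounts, and the quantized selection is downloaded with threshold 1. Each node outputs the projection onto $\mathcal X$ of the received vector, or $0$ if that vector is incomplete.

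The algorithm takes at most $T(M+N)+N\le K$ rounds.

## V. Convergence analysis

### A. Assumptions

**Assumption 1.** In round $k$, the oracle of node $i$ answers a query $x\in\mathcal X$ with $g_i(x,\omega_k)$. The samples $\omega_k$ are i.i.d., $\mathbb Eg_i(x,\omega_k)\in\partial f_i(x)$, and $\mathbb E\|g_i(x,\omega_k)\|^2\le\Omega^2$.

Each $f_i$ is then $\Omega$-Lipschitz on $\mathcal X$. As in [1], the oracle errors of different nodes need not be independent.

**Assumption 2.** Every coordinate of every $n_{ij}(k)$ has second moment at most $\sigma^2$. The noise array is independent of the oracle samples and of the random choices of the algorithm.

The noise may be biased, and it may be arbitrarily dependent across coordinates, links and rounds.

### B. Main results

**Theorem 1 [Upper bound].** *Under Assumptions 1 and 2, for every connected graph and all $d$, $K$ and $P$, EMPD obeys (2) with $\mathsf R=1$ and satisfies*

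$$\mathsf e(K)\le C\,\Omega R\left(\frac1{\sqrt K}+\frac{\Lambda^8\,(\varrho+n^4/d)}{K\cdot\mathrm{SNR}}+\frac{n^4\Lambda^4}K\right).$$

Unlike (1), this bound is not conditioned on a success event. All decoding errors are included in the expectation.

**Theorem 2 [Lower bound].** *For every connected graph and all $d$, $K$, $P$ and $\mathsf R$,*

$$\mathsf e^\star(K)\ge\frac{\Omega R}{64}\min\left\{1,\ \frac1{\sqrt K}+\frac{\varrho}{K\cdot\mathrm{SNR}}\right\}.$$

*This remains true if the nodes share randomness and the noise coordinates are centered, pairwise uncorrelated, and of variance exactly $\sigma^2$.*

**Corollary 1 [Optimal trade-off].**

*(a) If $K\ge n^8$ and $d\ge n^5$, the bound of Theorem 2 is tight within a factor $C\Lambda^8$.*

*(b) Fix any $G$, $d$, $\sigma$, $\Omega$ and $R$, and let $P=K^\tau$ with $\tau>-1$. Then*

$$\mathsf e^\star(K)=K^{-\min\{1/2,\,1+\tau\}+o(1)}.$$

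*If $\tau>-1/2$, then for all large $K$ the gap $\mathsf e^\star(K)$ is within absolute constant factors of $\Omega R/\sqrt K$.*

*Proof.* Compare the two theorems, using $\varrho\ge2/n$ and $\mathsf e(K)\le2\Omega R$. ∎

### C. System design implications

For a fixed network, and up to logarithms, the guarantees compare as follows.

| | DLMD-DiffEx [1] | EMPD (optimal) |
|---|---|---|
| Gap at constant power | $K^{-1/4}$ | $K^{-1/2}$ |
| Power for gap $K^{-1/2}$ | $K$, as a limiting case | $K^{-1/2}$ |
| Energy per link for gap $\epsilon$ | $\epsilon^{-4}$ | $\epsilon^{-1}$ |

In the regime of Corollary 1(a), the required energy is proportional to $\varrho$, up to logarithms. For the two topologies simulated in [1], $\varrho=\lfloor n^2/4\rfloor/n$ on the ring and $\varrho=2/n$ on the complete graph.

## VI. Proofs sketch

Call a run *sound* if all keys arrive intact and a packet is accepted exactly when it was sent and decoded without error. The proof of Theorem 1 uses one lemma for each layer.

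**Lemma 3 [Links].**

*(a) The run is sound with probability at least $1-1/K-Cn^2\Lambda^3/(dB)$.*

*(b) For each edge and each slot of packet length $\ell$, there is a price $\zeta$, determined by the noise alone, with $\mathbb E\zeta\le C\Lambda\ell\sigma^2$. In a sound run, the handshakes charged to an account all deliver their messages as long as their prices sum to at most $b$.*

The *ideal run* has the same noise and random choices as the actual run, but it is sound by definition and all its control messages are delivered. It does not depend on the keys. Let $W_i(S)$ be the value of $(1/\kappa_i-1/2)_+$ after $S$ stages of the ideal run, and put

$$\varepsilon=\Lambda^6(\varrho+n^4/d)/B.$$

**Lemma 4 [Routing].** *For all $i$ and $S\le T$, we have $\mathbb EW_i(S)\le CS\varepsilon$. The ideal final delivery satisfies the same bound with $S=1$.*

**Lemma 5 [Optimization].** *In the ideal run, for every $S\le T$,*

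$$\mathbb E\big[f(\hat w(S))-f(x^*)\mid\text{noise}\big]\le\frac{C\Lambda}S\Big(1+\frac1n\sum_i\mathbb E[W_i(S)\mid\text{noise}]\Big).$$

The bounds combine because each is linear. The gap is controlled by an average of inverse cut capacities. Lemma 1 bounds each of these by a sum of inverse edge capacities, weighted by squared currents. An inverse edge capacity is in turn controlled by the noise energy on that edge. Taking expectations therefore requires only second moments.

Theorem 2 uses the same currents. With a suitable probability, the noise jams the boundary of a random level set of the potential, with variance inversely proportional to the current on each edge. One node is then nearly cut off from half of the data.

## VII. Additional remarks

**Transient terms.** We have not optimized the powers of $n$ and $\Lambda$. For short horizons on large graphs, (1) can be the smaller bound. When $d$ is small compared with $n^5$, our results determine the exponent of $K$ but may not determine the dependence on the graph.

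**Scope of the lower bound.** Theorem 2 concerns guarantees that, like (1), hold for all noise laws of a given variance under a hard energy budget. Its noise is uncorrelated but dependent. We make no optimality claim for i.i.d. Gaussian noise, or for a budget imposed only in expectation.

**Coordination.** EMPD uses only the links of $G$, and the coordinator has the same budget per link as every other node. Unlike DLMD-DiffEx, however, it needs every node to know the graph. It also transmits in bursts, which the average power constraint permits.

## VIII. Conclusions

Over rate-limited links with finite-variance noise, the best convergence exponent at power $K^\tau$ is $\min\{1/2,1+\tau\}$. For large horizons and dimensions, the topology enters the minimax gap, up to logarithms, only through its largest effective resistance.

## References

[1] R. Saha, S. Rini, M. Rao, A. Goldsmith, "Decentralized optimization over noisy, rate-constrained networks: Achieving consensus by communicating differences," arXiv:2010.11292.

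[2] J. Duchi, A. Agarwal, M. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Trans. Autom. Control*, 2012.

[3] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," *NeurIPS*, 2018.

[4] G. Lan, S. Lee, Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," arXiv:1701.03961.

[5] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735.

[6] S. Yang, W. Yang, W. Jiang, Y. Wan, L. Zhang, "Optimal regret for communication-efficient decentralized online learning," arXiv:2610.38334.

[7] K. Srivastava, A. Nedić, "Distributed asynchronous constrained stochastic optimization," *IEEE J. Sel. Topics Signal Process.*, 2011.

[8] Z. Chen, N. Michelusi, T. Charalambous, K. Huang, "Distributed consensus, optimization, and learning under communication constraints," arXiv:2611.06524.

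[9] Z. Yu, D. W. C. Ho, D. Yuan, J. Liu, "Distributed stochastic constrained composite optimization over time-varying network with a class of communication noise," arXiv:2005.03982.

[10] H. Liu, C.-Y. Yau, H.-T. Wai, "Decentralized stochastic optimization over unreliable networks via two-timescales updates," arXiv:2502.08964.

[11] S. K. Jha, P. Mayekar, H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222.

[12] S. Rajagopalan, L. Schulman, "A coding theorem for distributed computation," *STOC*, 1994.

[13] P. Barooah, J. Hespanha, "Estimation on graphs from relative measurements," *IEEE Control Syst. Mag.*, 2007.

[14] G. Lan, Y. Zhou, "An optimal randomized incremental gradient method," *Math. Program.*, 2018.

[15] A. Alacaoglu, O. Fercoq, V. Cevher, "On the convergence of stochastic primal-dual hybrid gradient," *SIAM J. Optim.*, 2022.

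[16] A. Rakhlin, K. Sridharan, "Optimization, learning, and games with predictable sequences," *NeurIPS*, 2013.

[17] M. Wegman, J. L. Carter, "New hash functions and their use in authentication and set equality," *J. Comput. Syst. Sci.*, 1981.

[18] M. Goemans, D. Williamson, "A general approximation technique for constrained forest problems," *SIAM J. Comput.*, 1995.

[19] K. Jain, M. Mahdian, M. Salavatipour, "Packing Steiner trees," *SODA*, 2003.

[20] M. Bender et al., "Resource-competitive algorithms," *ACM SIGACT News*, 2015.

[21] R. Lyons, Y. Peres, *Probability on Trees and Networks*, Cambridge Univ. Press, 2016.

[22] E. Lenglart, "Relation de domination entre deux processus," *Ann. Inst. H. Poincaré B*, 1977.

[23] A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

## Appendix A. Proof of Lemma 3

A bit $\beta$ sent at amplitude $\alpha$ through noise $z$ is read as $\beta+\lfloor z/\alpha+1/2\rfloor\bmod2$. Whether it is flipped does not depend on $\beta$, and a flip requires $|z|\ge\alpha/2$.

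**(a)** By Markov's inequality, some key bit is flipped with probability at most

$$|E|\,q\cdot\frac{4q\sigma^2}{b}\le\frac{Cn^2\Lambda^3}{dB}.$$

Now fix the noise. Under syndrome decoding, the decoded word is the sent word plus an error word $(\mu',\mu'_0)$ that depends only on the noise, where $\mu'_0$ is the error in the tag. Silence counts as sending the zero word.

If a packet was sent, a nonzero error word is accepted only if $\mu'_0=\sum_{l\ge1}\mu'_l\chi^l$. If none was sent, acceptance requires $\mu'_0=\chi^{\nu+1}+\sum_{l\ge1}\mu'_l\chi^l$. These are nontrivial polynomial equations in $\chi$ that do not involve the message. Together they have at most $2\nu+1$ solutions.

There are at most $n^2K$ packet windows over all directed links, and $\nu\le C(d+n)$. The keys are independent of the noise. For our choice of $q$, a union bound shows that some such equation holds with probability at most $1/K$.

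**(b)** Rung $j$ has two packet windows, which involve $4\ell$ noise coordinates over the two directions of the edge. Let $U_j$ be the sum of their squares, so that $\mathbb EU_j\le4\ell\sigma^2$. Call the rung *clear* if $U_j\le\ell\alpha_j^2/64$. A clear rung has at most $4U_j/\alpha_j^2\le\ell/16$ flips, so both of its packets decode correctly.

Let $j^*$ be the first clear rung, or $J+1$ if there is none, and define $\zeta=2\ell\,4^{j^*}\sigma^2$. If $j^*\ge1$, rung $j^*-1$ is not clear. Hence

$$\zeta\le2\ell\sigma^2+512\sum_{j=0}^JU_j,$$

which gives the bound on $\mathbb E\zeta$.

Suppose that both ends hold at least $\zeta$. Then $j^*\le J$, since otherwise $\zeta>KP$. Both ends can pay for all rungs through $j^*$. By that rung, the message and an echo have been accepted, and afterwards both ends are silent. Each therefore spends at most $\zeta$. Induction over the handshakes charged to the account completes the proof. ∎

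## Appendix B. Proof of Lemma 4

Fix an edge $e$ and a capacity value $c>c_{\min}$, and consider a data slot of stage $t$. Condition on the entire noise array, on $\xi(t)$ and on all earlier steps. The tree and the offset are fresh random choices, so $e$ is used in this slot at capacity $c$ with probability at most $4c/(n\xi(t))$.

We have $\mathbb E[1/\xi(t)]=1+\frac12\log_2T$. Given only the noise, the probability of this use is therefore at most $C\Lambda c/n$.

The first $S$ stages have $8nHS$ data slots, and prices depend only on the noise. The prices of the handshakes charged to account $(e,c)$ thus have expected sum at most

$$8nHS\cdot\frac{C\Lambda c}n\cdot C\Lambda\ell\sigma^2\le CcS\Lambda^3(d+H)\sigma^2.$$

By Lemma 3(b), the capacity is halved from $c$ only if this sum exceeds $b\ge KP/(C\Lambda)$. By Markov's inequality, that has probability at most $CcS\Lambda^4(1+H/d)/B$.

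Such a halving increases $1/c_e$ by $1/c$. Summing over the $m$ values of $c$, we find that after $S$ stages

$$\mathbb E\Big[\frac1{c_e}-\frac1{c_{\max}}\Big]\le\frac{CS\Lambda^5(1+H/d)}B.\tag{4}$$

For $i\ne1$, apply Lemma 1 with the currents from $i$ to node 1. Since $\sum_e\theta_e^2\le\varrho\le c_{\max}/2$,

$$W_i(S)\le\sum_e\theta_e^2\Big(\frac1{c_e}-\frac1{c_{\max}}\Big).$$

Combining this with (4) and $\varrho H\le Cn^3\Lambda$ proves the claim. For the coordinator, $W_1=0$. The final delivery is a single transfer with $\xi=1$, and the same computation applies to it. ∎

## Appendix C. Proof of Lemma 5

Throughout this appendix the noise is fixed. For the analysis, define the candidates of *every* node by the subgradient step, using the oracle samples of that stage, whether or not the node is served.

Let $I_i(t)=\mathbb 1\{\xi(t)\le p_i(t)\}$. Given the earlier stages and the oracle samples of stage $t$, all candidates are determined and $I_i(t)$ has mean $p_i(t)$. We call this the *sampling property*. Note also that $p_i(t)$ is nonincreasing in $t$.

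All sums over $t$ run from 1 to $S$. In the first two subsections we fix a node and drop its index from the variables. We write $G_*=1/p(S+1)$ and $V=\sum_t\|\delta(t)\|^2$.

### A. Interrupted updates

A node can be served only if $I(t)=1$. Let $F(t)$ indicate that $I(t)=1$ but the node is not served at the end of the stage. If $F(t)=0$, then

$$x(t+1)=x(t)+I(t)\big(x^+(t)-x(t)\big),\qquad y(t+1)=y(t)+I(t)\delta(t).\tag{5}$$

In all cases, $y(t+1)-y(t)$ is obtained from $I(t)\delta(t)$ by setting some coordinates to zero.

If $F(t)=1$ and $p(t)>1/T$, then $p(t+1)\le p(t)/2$. Such stages contribute at most $G_*$ to $\sum_tF(t)/p(t)$. By the sampling property, the stages with $p(t)=1/T$ contribute at most $\mathbb E\sum_t\mathbb 1\{p(t)=1/T\}\le\mathbb EG_*$ in expectation. Hence

$$\mathbb E\sum_t\frac{F(t)}{p(t)}\le2\,\mathbb EG_*.\tag{6}$$

The vector $y$ is partly overwritten only when $\kappa_i$ falls below an element of $\mathcal P$, which happens at most $|\mathcal P|$ times. Its coordinates therefore come from at most $|\mathcal P|+1$ vectors of $\mathbb B$, and so $\|y(t)\|^2\le C\Lambda$.

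We will repeatedly use the following consequence of summation by parts. If $0\le D(t)\le D$ and $a(t)\ge0$ is nondecreasing, then

$$\sum_ta(t)\big(D(t)-D(t+1)\big)\le D\,a(S).\tag{7}$$

### B. The local inequality

For the local iterates of stage $t$, define

$$\bar x(t)=\frac1M\sum_kx^k,\qquad Z(t)=\frac1M\sum_k\big[f_i(x^k)-f_i(x^*)-\langle y^k,x^k-x^*\rangle\big].$$

For every $u\in\mathbb B$, the projection that defines $y^k$ gives

$$\langle\mathsf Q(w(t))-x^k,\,u-y^k\rangle\le\langle y^k-y(t),\,u-y^k\rangle.$$

The right side is concave in $y^k$. Average over $k$, add $Z(t)$, and use the convexity of $f_i$. Allowing for the two rounding errors, each of norm at most $1/K$, we obtain

$$\begin{aligned}f_i(\bar x(t))-f_i(x^*)+\langle u,w(t)-\bar x(t)\rangle\le{}&Z(t)+\langle y^+(t),w(t)-x^*\rangle\\&+\langle\delta(t),u-y(t)\rangle-\|\delta(t)\|^2+C\Lambda/K.\end{aligned}\tag{8}$$

Choose $u$ to be the unit vector along $\sum_t(w(t)-\bar x(t))$, or zero if that sum vanishes. Since $f_i$ is convex and 1-Lipschitz, the left sides of (8) sum to at least $S\,(f_i(\hat w(S))-f_i(x^*))$.

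*The term $Z$.* We have $\mathbb E\|\tilde g^k-y^k\|^2\le4$ and $\eta M=1/\Lambda$. The usual projected subgradient inequality therefore gives

$$\mathbb EZ(t)\le\frac\Lambda2\,\mathbb E\big[\|x(t)-x^*\|^2-\|x^+(t)-x^*\|^2\big]+2\eta.$$

By the sampling property, we may insert the factor $I(t)/p(t)$ in the expectation on the right. By (5), that expectation is then at most

$$\mathbb E\,\frac{\|x(t)-x^*\|^2-\|x(t+1)-x^*\|^2+4F(t)}{p(t)}.$$

Moreover, $S\eta\le4T^2/(\Lambda K)\le4\Lambda$. From (6) and (7) we conclude that

$$\mathbb E\sum_tZ(t)\le C\Lambda\,\mathbb EG_*.\tag{9}$$

*The term in $\delta$.* Split $\langle\delta(t),u-y(t)\rangle$ with the weights $I(t)/p(t)$ and $1-I(t)/p(t)$. By (5), the first part is at most

$$\frac{\|u-y(t)\|^2-\|u-y(t+1)\|^2+I(t)\|\delta(t)\|^2+C\Lambda F(t)}{2p(t)}.$$

By (6), (7) and the sampling property, these parts have expected sum at most $C\Lambda\,\mathbb EG_*+\frac12\mathbb EV$.

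In the second part, the term containing $y(t)$ has mean zero. The terms containing $u$ sum to at most $\|Y\|$, where

$$Y=\sum_t\Big(1-\frac{I(t)}{p(t)}\Big)\delta(t).$$

This is a martingale sum with predictable quadratic variation $\langle Y\rangle\le VG_*$. Lenglart's inequality [22], applied with exponent $1/2$ to the squared norm, states that $\mathbb E\|Y\|\le3\,\mathbb E\langle Y\rangle^{1/2}$. Thus $\mathbb E\|Y\|\le\frac14\mathbb EV+9\,\mathbb EG_*$.

Insert these bounds and (9) into (8), restore the node indices, and average over $i$:

$$S\,\mathbb E[f(\hat w(S))-f(x^*)]\le C\Lambda\,\mathbb EA(S+1)-\frac1{4n}\sum_i\mathbb EV_i+\mathbb E\sum_t\Big\langle\frac1n\sum_iy_i^+(t),\,w(t)-x^*\Big\rangle.\tag{10}$$

### C. The coordinator's regret

By the sampling property, we may replace $y_i^+(t)$ in (10) by $y_i(t)+I_i(t)\delta_i(t)/p_i(t)$. By (5), the average of these vectors is within $\frac{C\Lambda}n\sum_iF_i(t)/p_i(t)$ of $h(t)$. By (6), replacing this average by $h(t)$ costs at most $C\Lambda\,\mathbb EA(S+1)$ in total.

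Suppress $t$ and write $v'=v(t+1)$. The coordinator's two projections and Young's inequality give

$$\begin{aligned}\langle h,v'-x^*\rangle&\le A\big(\|v-x^*\|^2-\|v'-x^*\|^2-\|v'-v\|^2\big),\\ \langle\bar y,w-v'\rangle&\le A\big(\|v'-v\|^2-\|w-v'\|^2\big),\\ \langle h-\bar y,w-v'\rangle&\le A\|w-v'\|^2+\|h-\bar y\|^2/(4A).\end{aligned}$$

The left sides add up to $\langle h,w-x^*\rangle$. By Cauchy–Schwarz,

$$\|h-\bar y\|^2\le\frac An\sum_i\frac{I_i\|\delta_i\|^2}{p_i}.$$

Summing over $t$, and using (7) and the sampling property, gives

$$\mathbb E\sum_t\langle h(t),w(t)-x^*\rangle\le4\,\mathbb EA(S+1)+\frac1{4n}\sum_i\mathbb EV_i.$$

The terms $V_i$ cancel in (10), so its left side is at most $C\Lambda\,\mathbb EA(S+1)$. Finally, $1/p_i(S+1)\le1+2/\kappa_i\le2+2W_i(S)$. ∎

## Appendix D. Proof of Theorem 1

Every gap is at most 2, so the claim is trivial when $K<4N$. The reduction to $B\le K\Lambda^4$ is harmless, because at $B=K\Lambda^4$ the second term of the bound is at most twice the third.

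Let $S_0\in\{0,\dots,T\}$ be the largest $S$ such that the prices of all control handshakes in the first $S$ stages sum to at most $b$. These handshakes occupy fixed edges and slots, so $S_0$ depends only on the noise. A stage has at most $12nH$ of them, each of expected price at most $Cn\Lambda^2\sigma^2$. Hence, for $S\le T$,

$$\Pr(S_0<S)\le\frac{CSn^4\Lambda^4}{dB}\le CS\varepsilon.\tag{11}$$

Consider a sound run. A node that misses a control message falls silent. Its parent then misses the next report, and so on up to the coordinator. In every completed stage, the coordinator's variables therefore agree with those of the ideal run.

By Lemma 3(b), at least $S_0$ stages are completed. Unless $S_0=0$, the selected $S$ thus satisfies $S=T$ or $S_0<2S$. Let $\Gamma(S)\ge0$ be the gap of $\hat w(S)$ in the ideal run. The gap of the selected point is then at most

$$\Gamma(T)+\sum_{S<T}\mathbb 1\{S_0<2S\}\,\Gamma(S)+2\cdot\mathbb 1\{S_0<1\},$$

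where $S$ ranges over powers of two. Condition on the noise and apply Lemma 5, and then use Lemma 4 and (11). The expectation is at most

$$\frac{C\Lambda}T+\sum_{S\le T}\frac{C\Lambda}S\cdot S\varepsilon+C\varepsilon\le\frac{C\Lambda}T+C\Lambda^2\varepsilon.$$

In a sound run, node $i$ misses the final delivery only in two cases. The first is the loss of a control message, which has probability at most $C\varepsilon$ by the argument for (11). The second is that $\kappa_i$ falls below 1 in the ideal delivery. Then $W_i>1/2$, which has probability at most $C\varepsilon$ by Lemma 4. Otherwise, the output of node $i$ is within $1/K$ of the selected point.

By Lemma 3(a), unsound runs add at most $2/K+C\varepsilon$. Since $\Lambda/T\le2/\sqrt K+8N\Lambda/K$, the theorem follows after undoing the rescaling. ∎

## Appendix E. Proof of Theorem 2

Take $\Omega=R=1$ and $\mathcal X=\mathbb B$. We use the following standard bound twice. Let $z$ be uniform on $\{\pm k^{-1/2}\}^k$, and let $\hat x\in\mathbb R^k$ satisfy $\|\hat x\|\le1$. Suppose that their joint law has Kullback–Leibler divergence at most $\mathcal D$ from a law under which $z$ is uniform and independent of $\hat x$.

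Under the latter law, $\mathbb Ee^{s\langle z,\hat x\rangle}\le e^{s^2/(2k)}$. The Donsker–Varadhan inequality gives

$$\mathbb E\langle z,\hat x\rangle\le\inf_{s>0}\Big(\frac{\mathcal D}s+\frac s{2k}\Big)=\sqrt{2\mathcal D/k}.\tag{12}$$

### A. The channel term

Choose $a,a'$ at resistance $\varrho$, and let $\phi$ solve (3). Exchanging the two nodes replaces $\phi$ by $\varrho-\phi$. We may therefore assume that $\mathcal U=\{i:\phi_i\le\varrho/2\}$ has at least $n/2$ nodes.

Draw $z$ uniformly from $\{\pm d^{-1/2}\}^d$. Give the nodes of $\mathcal U$ the loss $-\langle z,x\rangle$ and all other nodes the loss $0$, with exact oracles.

For $u\in(\varrho/2,\varrho)$, let $E_u$ be the set of edges leaving $\{i:\phi_i>u\}$. This cut separates $a$ from $\mathcal U$. Summing (3) over the side of $a$ gives

$$\sum_{e\in E_u}\theta_e=1.\tag{13}$$

Put $p=\min\{1,\varrho/(8B)\}$. With probability $p$, independently of $z$, a *jam* occurs. In that case we draw $u$ uniformly from $(\varrho/2,\varrho)$ and set

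$$\sigma_e^2=\frac{\sigma^2\varrho}{2p\,\theta_e}\qquad\text{for }e\in E_u.$$

In all other cases we set $\sigma_e^2=0$. An edge belongs to $E_u$ for at most a fraction $2\theta_e/\varrho$ of the values of $u$, so $\mathbb E\sigma_e^2\le\sigma^2$. Add a deterministic nonnegative constant to each $\sigma_e^2$ to obtain equality.

Given these variances, let all noise coordinates be independent centered Gaussians, with variance $\sigma_e^2$ on edge $e$. Unconditionally, they are centered and pairwise uncorrelated, and each has variance $\sigma^2$.

Condition on a jam and on $u$. Let $\mathcal Y$ collect everything that the side of $a$ receives across $E_u$. Let $\mathcal W$ collect the algorithm's random choices and the noise on all other directed links. The output $\hat x_a$ is a function of $(\mathcal Y,\mathcal W)$.

Given $z$, $\mathcal W$ and the past of $\mathcal Y$, the next signals sent across the cut are determined. Compare the actual law with the law under which $\mathcal Y$ is pure noise, independent of $(z,\mathcal W)$. By the chain rule, (2) and (13), the divergence is at most

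$$\sum_{e\in E_u}\frac{KP}{2\sigma_e^2}\le\frac{KPp}{\sigma^2\varrho}=\frac{dBp}\varrho\le\frac d8.$$

Data processing and (12) give $\mathbb E\langle z,\hat x_a\rangle\le1/2$. Given a jam, node $a$ thus has expected gap at least $|\mathcal U|/(2n)\ge1/4$. Gaps are nonnegative, so for some fixed $z$,

$$\mathsf e(K)\ge\frac p4\ge\frac1{32}\min\{1,\varrho/B\}.\tag{14}$$

### B. The oracle term

This is the classical two-point argument [23]. Let $z$ be a uniform sign and $\beta=1/\sqrt{8K}$, and let $\mathbf e_1$ be the first basis vector. Give every node the loss $-\beta z\langle\mathbf e_1,x\rangle$. In round $k$, every oracle returns $-\omega_k\mathbf e_1$, where $\omega_k\in\{\pm1\}$ has mean $\beta z$.

The divergence of the $K$ samples from fair signs is at most $K\beta^2=1/8$. By (12) in dimension one, $\mathbb E[z\langle\mathbf e_1,\hat x_i\rangle]\le1/2$. For some $z$, therefore,

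$$\mathsf e(K)\ge\frac\beta2\ge\frac1{32\sqrt K}.\tag{15}$$

The larger of the bounds (14) and (15) is at least their average, which proves the theorem. ∎
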